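# Convergence of dynamical perturbation theory from the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical perturbation theory computes the eigenvectors of a finite complex matrix $D+\lambda\Delta$, with $D$ diagonal and nondegenerate, by iterating a quadratic map. Kenmoe, Smerlak and Zadorin showed that the iteration reproduces the Rayleigh-Schrödinger series order by order, and that it converges exponentially when $|\lambda|\|\theta\|\|\Delta\|<3-2\sqrt2$, where $\theta$ is the matrix of inverse gaps and $\|\cdot\|$ is the spectral norm. We derive both facts from one application of the maximum principle in $\lambda$, with no contraction estimate. That the limit is a complete eigenbasis then takes one line. Applied to one eigenvector at a time, the same argument gives convergence to an eigenbasis whenever $|\lambda|\|\Delta\|$ is less than half the smallest gap of $D$. The constant one half is optimal.

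## I. Introduction

The eigenvectors of a nearly diagonal matrix $M=D+\lambda\Delta$ can be approximated by expanding them in $\lambda$ or by solving for them iteratively. The first route leads to the Rayleigh-Schrödinger (RS) series, whose convergence theory is described by Kato [1]. The second has a long history in numerical analysis; see for instance Stewart [2] and Nair [3]. Kenmoe, Smerlak and Zadorin [4] proposed an explicit iteration, called dynamical perturbation theory, which updates all eigenvectors at once. They proved that it converges in an explicit disk of the $\lambda$-plane and contains the RS series.

The existing proof has three separate parts. First, convergence follows from Banach's theorem, after an invariance estimate and a Lipschitz estimate have been balanced against each other [4]. Second, agreement with the RS series is checked by deriving the RS recursion and matching coefficients inductively [4]. Third, the limit has to be shown to have full rank. This was done later with Kriemann [5, Theorem 4.2], using two lemmas to exclude multiple and defective eigenvalues, a differentiability theorem for eigenvectors, and a deformation to $\lambda=0$. A single-vector version of the convergence result, with the same numerical constant, is stated in [6].

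Here we show that the invariance estimate is enough. Each step of the iteration multiplies differences by $\lambda$, so after $k$ steps two orbits differ by a polynomial divisible by $\lambda^k$. If the orbits stay bounded on a circle, the maximum principle makes this polynomial exponentially small inside it. The principle that invariance can replace contraction for holomorphic maps is not ours: it is the content of the Earle-Hamilton theorem [7, 8]. We do not invoke that theorem, because in the present setting the Schwarz-lemma argument just described suffices and also gives the order in $\lambda$.

For finite matrices, $D$ having distinct diagonal entries and $\lambda$ lying in the disk of [4], we prove *(i)* exponential convergence to a locally unique fixed point, *(ii)* completeness of the resulting eigenvectors, and *(iii)* agreement with the RS series. We then show that *(iv)* the iteration converges to an eigenbasis in the larger disk where $|\lambda|\|\Delta\|$ is less than half the smallest gap. To our knowledge this last statement is new.

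## II. Results

### A. Eigenvectors as fixed points

We follow the notation of [4]. Let $N\ge2$, let $D=\mathrm{diag}(\epsilon_1,\dots,\epsilon_N)$ have distinct complex entries, and let $\Delta\neq0$ be any complex $N\times N$ matrix. Set $\theta_n^{\,m}=(\epsilon_n-\epsilon_m)^{-1}$ for $m\ne n$ and $\theta_n^{\,n}=0$. Upper indices on vectors denote components, and $e_n$ is the $n$-th standard basis vector. The map $F_{\lambda,n}:\mathbb C^N\to\mathbb C^N$ is defined by

$$
F_{\lambda,n}^{\,m}(z)=\delta_n^{\,m}+\lambda\theta_n^{\,m}\big((\Delta z)^m-(\Delta z)^n z^m\big). \tag{1}
$$

If $z$ is a fixed point, then $z^n=1$, and multiplying the other components by $\epsilon_n-\epsilon_m$ gives

$$
Mz=E_nz,\qquad E_n=\epsilon_n+\lambda(\Delta z)^n. \tag{2}
$$

Applying $F_{\lambda,n}$ to the $n$-th row of a matrix $A$, for every $n$, defines

$$
F_\lambda(A)=I+\lambda\,\theta\star\big(A\Delta'-(A\Delta')\triangleright A\big). \tag{3}
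$$

Here $\Delta'$ is the transpose, $\star$ is the entrywise product, and $X\triangleright Y=(I\star X)Y$. The dynamical approximations are the iterates $A_{\rm D}^{(k)}=F_\lambda^{\circ k}(I)$. We write $A_{\rm RS}^{(k)}$ for the RS series of the matrix of eigenvectors, normalized to have unit diagonal and truncated after order $\lambda^k$.

We use the Euclidean norm for vectors and the spectral norm for matrices. Schur's inequality $\|X\star Y\|\le\|X\|\|Y\|$ holds because $X\star Y$ is a submatrix of $X\otimes Y$ [9]. It implies $\|X\triangleright Y\|\le\|X\|\|Y\|$. No entry of a matrix exceeds its norm in modulus, so the smallest gap $d=\min_{m\neq n}|\epsilon_n-\epsilon_m|$ satisfies $1/d\le\|\theta\|$.

The result of [4], including the full-rank statement of [5], is the following.

**Theorem.** *Let $B=\{A:\|A-I\|\le\sqrt2\}$ and $\rho=(3-2\sqrt2)/(\|\theta\|\|\Delta\|)$. For $|\lambda|<\rho$:*

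*(i) $F_\lambda$ has exactly one fixed point $A_*(\lambda)$ in $B$. It is asymptotically stable, and*

$$
\|F_\lambda^{\circ k}(A)-A_*(\lambda)\|\le2\sqrt2\,(|\lambda|/\rho)^k\qquad\text{for all }A\in B,\ k\ge0. \tag{4}
$$

*(ii) The rows of $A_*(\lambda)$ form a basis of eigenvectors of $M$, with distinct eigenvalues.*

*(iii) The RS series converges to $A_*(\lambda)$. For each $k$, $A_{\rm D}^{(k)}=A_{\rm RS}^{(k)}+\mathcal O(\lambda^{k+1})$ as $\lambda\to0$.*

### B. Convergence from invariance

The only property of (3) needed at this stage is that its nonconstant part carries a factor $\lambda$.

**Lemma.** *Let $F_\lambda(x)=c+\lambda G(x)$, where $G$ is a polynomial map of a finite-dimensional complex normed space into itself. Let $K$ be a nonempty compact set of diameter $L$, and suppose that $F_\lambda(K)\subset K$ for all complex $|\lambda|\le R$. Then for $|\lambda|<R$ the map $F_\lambda$ has exactly one fixed point $x_*(\lambda)$ in $K$. It is holomorphic in $\lambda$, and*

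$$
\|F_\lambda^{\circ k}(x)-x_*(\lambda)\|\le L\,(|\lambda|/R)^k\qquad\text{for all }x\in K,\ k\ge0.
$$

*Proof.* Fix $x,y\in K$. The polynomial $P_k(\lambda)=F_\lambda^{\circ k}(x)-F_\lambda^{\circ k}(y)$ is divisible by $\lambda^k$, because $F_\lambda(u)-F_\lambda(v)=\lambda\,(G(u)-G(v))$ and polynomial maps preserve congruences modulo $\lambda^k$. On the circle $|\lambda|=R$ we have $\|P_k\|\le L$. The maximum principle, applied to $P_k/\lambda^k$ composed with any linear functional of norm one, gives

$$
\|P_k(\lambda)\|\le L\,(|\lambda|/R)^k\qquad(|\lambda|\le R).
$$

For $|\lambda|<R$, the nested compact sets $F_\lambda^{\circ k}(K)$ therefore have diameter at most $L(|\lambda|/R)^k$ and shrink to a single point $x_*(\lambda)$. This gives the stated bound. Their intersection is mapped into itself and contains every fixed point in $K$, so $x_*(\lambda)$ is the unique such point. It is holomorphic because it is a locally uniform limit of the polynomials $F_\lambda^{\circ k}(x)$. ∎

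### C. Convergence at small $\lambda$

For $A\in B$ we have $\|A\|\le1+\sqrt2$, and (3) gives

$$
\|F_\lambda(A)-I\|\le|\lambda|\|\theta\|\|\Delta\|\,\|A\|(1+\|A\|)\le\sqrt2\,|\lambda|/\rho, \tag{5}
$$

since $(3-2\sqrt2)(1+\sqrt2)(2+\sqrt2)=\sqrt2$. This is the invariance estimate of [4]. It shows that $F_\lambda(B)\subset B$ for $|\lambda|\le\rho$, so the lemma gives existence, uniqueness and (4). By (5) the fixed point is interior to $B$. It thus attracts a neighborhood uniformly and is asymptotically stable. This proves *(i)*.

By (2), the $n$-th row of $A_*$ is an eigenvector with eigenvalue $E_n=\epsilon_n+\lambda(A_*\Delta')_n^{\,n}$, and

$$
|E_n-\epsilon_n|\le|\lambda|\|\Delta\|(1+\sqrt2)<\frac{\sqrt2-1}{\|\theta\|}<\frac d2 .
$$

The $E_n$ are therefore distinct, and the rows form a basis. This proves *(ii)*.

### D. Relation to RS perturbation theory

The matrix $A_*(\lambda)$ is holomorphic for $|\lambda|<\rho$. Its rows are eigenvectors, its diagonal entries equal $1$, and $A_*(0)=I$. Its Taylor series is therefore, by definition, the RS series. (The usual RS recursion, Eq. (4) of [4], is the coefficient of $\lambda^\ell$ in the identity $A_*=F_\lambda(A_*)$.)

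The zero matrix belongs to $B$, and $F_\lambda(0)=I$. Hence $A_{\rm D}^{(k)}=F_\lambda^{\circ(k+1)}(0)$, and our bound (4) reads

$$
\|A_{\rm D}^{(k)}-A_*(\lambda)\|\le2\sqrt2\,(|\lambda|/\rho)^{k+1}.
$$

So $A_{\rm D}^{(k)}$ and $A_*$ have the same Taylor coefficients through order $k$. This proves *(iii)* and completes the proof of the theorem. ∎

### E. Convergence up to half the gap

The theorem does not depend on what follows. Since the lemma asks only for an invariant set, a better choice of set immediately gives a larger disk. Put $d_n=\min_{m\ne n}|\epsilon_n-\epsilon_m|$ and $\rho_n=d_n/(2\|\Delta\|)$, and consider

$$
K_n=\{z\in\mathbb C^N:\ z^n=1,\ \|z-e_n\|\le1\}.
$$

This set has diameter $2$, and $\|z\|^2\le2$ on it. For $z\in K_n$ and $w=\Delta z$, the bracket in (1) is the minor $z^nw^m-z^mw^n$. Lagrange's identity gives

$$
\sum_{m\neq n}|z^nw^m-z^mw^n|^2\le\sum_{i<j}|z^iw^j-z^jw^i|^2=\|z\|^2\|w\|^2-|\langle z,w\rangle|^2 .
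$$

It follows that

$$
\|F_{\lambda,n}(z)-e_n\|\le\frac{|\lambda|\|\Delta\|}{d_n}\,\|z\|^2\le\frac{|\lambda|}{\rho_n}. \tag{6}
$$

Thus $K_n$ is invariant for $|\lambda|\le\rho_n$. For $|\lambda|<\rho_n$, the lemma provides a unique fixed point $z_n(\lambda)\in K_n$, holomorphic in $\lambda$. By (2) it is an eigenvector, with eigenvalue $E_n(\lambda)$.

Now restrict to the disk $|\lambda|\|\Delta\|<d/2$. The Bauer-Fike argument [10] gives

$$
\min_m|E_n-\epsilon_m|\,\|z_n\|\le\|(D-E_n)z_n\|=|\lambda|\|\Delta z_n\|<\tfrac d2\|z_n\| .
$$

So $E_n(\lambda)$ lies in one of the disjoint open disks of radius $d/2$ centered at the $\epsilon_m$. It is continuous in $\lambda$ and $E_n(0)=\epsilon_n$, so it stays in the $n$-th disk. The $N$ eigenvalues are therefore distinct. We have proved:

*(iv) For $|\lambda|<\rho_n$, the $n$-th row of $A_{\rm D}^{(k)}$ converges to an eigenvector $z_n(\lambda)$ of $M$, with error at most $2(|\lambda|/\rho_n)^k$. If $|\lambda|\|\Delta\|<d/2$, and in particular if $|\lambda|\|\theta\|\|\Delta\|<1/2$, these eigenvectors form a basis.*

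Since $z_n$ is holomorphic, its RS series also converges for $|\lambda|<\rho_n$. This is Kato's classical radius for a normal unperturbed operator [1].

### F. Two explicit $2\times2$ examples

The example studied in [4] shows that the constant $1/2$ in *(iv)* cannot be increased. Take

$$
D=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\Delta=\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$

so that $d=\|\theta\|=\|\Delta\|=1$. At $\lambda=\pm i/2$ the matrix $M$ is not scalar and has a double eigenvalue, so it has no eigenbasis. The first row $(1,x)$ of the iterates evolves by $x\mapsto\lambda(x^2-1)$, starting from $x=0$. For $\lambda=it$ with $t>1/2$, the substitution $x=-iy$ gives the real recursion

$$
y\mapsto t(1+y^2)\ge y+t-\frac1{4t}.
$$

Since $t-1/(4t)>0$, the iterates diverge.

A second example shows that the Euclidean contraction property can fail on the sets used in Sec. II E. Keep $D$ and take $\Delta=2^{-1/2}\begin{pmatrix}-1&1\\1&1\end{pmatrix}$, which again has norm one. The first row now evolves by $x\mapsto\lambda(x^2-2x-1)/\sqrt2$, whose derivative at $x=-1$ has modulus $2\sqrt2\,|\lambda|$. For $1/(2\sqrt2)<|\lambda|<1/2$, the map is therefore not a contraction of $K_1$, although every orbit in $K_1$ converges by the lemma.

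## III. Discussion

We have kept the map, the ball and the invariance estimate (5) of [4], and replaced the rest of the argument. The single bound (4) expresses exponential convergence when read at fixed $\lambda$, and agreement with the RS series when read at fixed $k$. It takes the place of the Lipschitz estimate, Banach's theorem and the coefficient-by-coefficient comparison. Locating the eigenvalues directly takes the place of the deformation argument of [5].

Sharper convergence criteria were left as a problem in [4]. Statement *(iv)* raises the constant from $3-2\sqrt2\approx0.17$ to $1/2$, the best possible for a condition on either $|\lambda|\|\theta\|\|\Delta\|$ or $|\lambda|\|\Delta\|/d$. For particular matrices the iteration also converges outside the RS disk [4]. Our argument cannot reach that region, since any disk to which the lemma applies is one on which the fixed point is holomorphic.
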